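# The Cost of Finite Precision for Monotone and Hierarchical Variational Inequalities on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations are needed to reach a residual $\varepsilon$ for a monotone $L$-Lipschitzian mapping on $\mathbb R^d$ with a zero of norm at most $R$, when every value carries a relative error $\rho$. Put $n=\log_2(LR/\varepsilon)$ and fix $d$. With exact values the answer has order $n$. We prove that it has order $n^d$ for every fixed $0<\rho\le 200^{-d}$, and order $n^{\min\{d,\lceil 1/(2a)\rceil\}}$ for $\rho=(\varepsilon/LR)^a$ with $a>0$. The lower bounds hold for all $\rho\in(0,1)$, for randomized methods, and for gradients of smooth strongly convex functions. A bound polynomial in $d$ and $n$ exists exactly when the number of correct bits in each value grows at least linearly in $n$. The same orders hold for the unconstrained hierarchical problem with a known hemicontinuous, generalized Lipschitzian and strongly monotone upper level and a fixed upper-level tolerance, provided that $\rho$ is small enough.

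**Keywords:** hierarchical variational inequality problem; generalized Lipschitzian mapping; relative error; regularization; cutting-plane method; oracle complexity

**MSC:** 47H05; 47J20; 65K15; 90C60

## 1. Introduction

Consider a nonempty closed convex set $\mathcal C$ in a real Hilbert space $\mathcal H$ and a monotone mapping $A:\mathcal H\to\mathcal H$. The solution set $VI(A,\mathcal C)$ of the variational inequality consists of the points $w\in\mathcal C$ with
$$\langle Aw,z-w\rangle\ge0,\quad\forall z\in\mathcal C.\tag{1}$$
The hierarchical variational inequality problem (HVIP) uses a second mapping $F$ to select $w^*\in VI(A,\mathcal C)$ with
$$\langle Fw^*,z-w^*\rangle\ge0,\quad\forall z\in VI(A,\mathcal C).\tag{2}$$

For Lipschitzian $A$, Korpelevich [1] solved (1) with two evaluations per step, and Popov [2] with one. Hieu and Moudafi [3] adapted Popov's method to (2) by regularization. Wang, Gao and Jiang [4] added multi-step inertia:
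$$\begin{cases}u_k=w_k+\sum_i\theta_{i,k}(w_{k+1-i}-w_{k-i}),\\ z_k=P_{\mathcal C}[u_k-\lambda_k(Az_{k-1}+\alpha_kFu_k)],\\ w_{k+1}=P_{T^k}[u_k-\lambda_k(Az_k+\alpha_kFu_k)],\end{cases}$$
where $T^k$ is a half-space and $\alpha_k\to0$. They proved strong convergence when $F$ is hemicontinuous, generalized Lipschitzian and strongly monotone. Rates for regularized methods were later obtained in [5,6].

These analyses use exact values of $A$. If the values have only a fixed number of significant digits, the small term $\alpha_kFu_k$ is lost in the error unless $Az_k$ is already small. The same happens inside $A$ when it acts on several scales. We ask what this loss costs the best possible method. Following Polyak [7], we suppose that a query at $w$ returns a vector $g$ with
$$\|g-Aw\|\le\rho\|Aw\|,\qquad 0<\rho<1.\tag{3}$$

Vasin et al. [8] proved that the extragradient method keeps its linear rate on $\mu$-strongly monotone, $L$-Lipschitzian equations when $\rho$ is at most of order $\sqrt{\mu/L}$. Random multiplicative errors are studied in [9,10]. These estimates are independent of the dimension and polynomial in $L/\mu$ or $1/\varepsilon$.

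In $\mathbb R^d$, cutting-plane methods need only a number of exact values that is polynomial in $d$ and $\log(1/\varepsilon)$ [11,12]. For convex problems they also tolerate errors that are small compared with the target accuracy [13,14]. Singer and Vondrák [15] proved hardness results for convex optimization with erroneous function values. To our knowledge, it was not known whether the logarithmic dependence on the accuracy survives under (3).

We show that it does not. Let $\mathcal C=\mathbb R^d$, let $n$ be the number of bits of accuracy requested, and let $b=\log_2(1/\rho)$. For fixed $d$ and $b=an$, the optimal number of evaluations has order
$$n^{\min\{d,\ \lceil n/(2b)\rceil\}}.$$
The square-root threshold in [8] corresponds to the first jump of this exponent. For small fixed $\rho$, the order is $n^d$. For every fixed $\rho$, the cost is exponential in $d$ already at some $n=O(d\log d)$.

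Three earlier ideas enter the proofs. Separating hyperplanes obtained from inexact resolvents come from Solodov and Svaiter [16]. Recursive bisection with cost $O(n^d)$ was used for fixed points by Shellman and Sikorski [17]. Forcing many independent binary searches is the idea behind the planar lower bound for Tarski fixed points in [18].

Section 2 collects definitions and lemmas. Section 3 gives two algorithms, the matching lower bound and the result for HVIP (2). Section 4 works out three consequences, and Section 5 concludes.

## 2. Preliminaries

From now on $\mathcal H=\mathbb R^d$, the norm $\|\cdot\|$ is Euclidean, logarithms have base 2, and $x_+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Definition 1.** A mapping $F:\mathbb R^d\to\mathbb R^d$ is

1. *monotone* if $\langle Fw-Fz,w-z\rangle\ge0$ for all $w,z$, and *$\gamma$-strongly monotone* if $F-\gamma I$ is monotone, where $\gamma>0$;
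2. *$L$-Lipschitzian* if $\|Fw-Fz\|\le L\|w-z\|$ for all $w,z$;
3. *generalized Lipschitzian* if $\|Fw-Fz\|\le\beta(\|w-z\|+1)$ for some $\beta$ and all $w,z$;
4. *hemicontinuous* if it is continuous along every line.

**Definition 2.** A *$\rho$-oracle* for $A$ answers each query $w$ with some $g$ satisfying (3). A *method* chooses its queries and its output from the earlier answers, possibly at random. Only queries are counted.

**Remark 1.** An answer vanishes exactly when $Aw$ does. If $\rho\le1/2$, then
$$\|Aw\|\le2\|g\|,\qquad\|g-Aw\|\le2\rho\|g\|.\tag{4}$$

**Example 1.** Suppose that $2^e\le\|Aw\|_\infty<2^{e+1}$, and round each coordinate to the nearest multiple of $2^{e-p}$. Then (3) holds with $\rho=\sqrt d\,2^{-p-1}$. Thus $\log(1/\rho)$ plays the role of the number of significant bits.

**Lemma 1** ([19,20]). *A continuous mapping has a solution of (1) on every nonempty compact convex set. A continuous strongly monotone mapping on $\mathbb R^d$ has exactly one zero. A hemicontinuous monotone mapping on $\mathbb R^d$ is continuous.*

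**Lemma 2** ([21]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**Lemma 3.** *There are $M=Cm^2\ge1$ and a locally finite family of smooth functions $\varphi_\nu$ on $\mathbb R^m$, each supported in an axis-parallel unit cube, with the following properties.*

1. *For every $z$ there is $\nu$ with $\varphi_\nu(z)=1$.*
2. *For all $\xi_\nu\in[-1,1]$, the function $\Psi=(m+1)^{-1}\sum_\nu\xi_\nu\varphi_\nu$ satisfies $|\Psi|\le1$, $\|\nabla\Psi\|\le M$ and $\|\nabla^2\Psi\|\le M^2$.*

**Proof.** Let $\zeta(t)=[1-\chi(2(m+1)t)][1-\chi(2(m+1)(t-1))]$ on $[0,1]$, and let $\zeta=0$ elsewhere. For $s\in\{0,\dots,m\}$ and $j\in\mathbb Z^m$ put
$$\varphi_{s,j}(z)=\prod_{l=1}^m\zeta\Big(z_l-j_l-\frac s{m+1}\Big).$$
For each coordinate $l$, at most one $s$ satisfies $\operatorname{dist}(z_l-\frac s{m+1},\mathbb Z)<\frac1{2(m+1)}$. Some $s$ therefore satisfies none of these $m$ inequalities, which proves the first claim. For fixed $s$ the supports are disjoint, the first partial derivatives are $O(m)$, and the second ones are $O(m^2)$. The second claim follows. $\square$

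## 3. Main Results

We take $\mathcal C=\mathbb R^d$ and work under the following conditions.

- **(C₁)** $A$ is monotone and $L$-Lipschitzian on $\mathbb R^d$.
- **(C₂)** $A$ has a zero $z^*$ with $\|z^*\|\le R$.
- **(C₃)** $A$ is accessible only through a $\rho$-oracle. The numbers $d,L,R,\rho$ and the accuracy $0<\varepsilon\le LR/2$ are known.

Put
$$n=\log\frac{LR}\varepsilon,\qquad b=\log\frac1\rho.$$
Let $N(d,n,b)$ be the least number of queries with which some method outputs a point $w$ with $\|Aw\|\le\varepsilon$, with probability at least $1/2$, for every such mapping and oracle. By scaling, it depends only on $d,n,b$. Both algorithms below are deterministic.

### 3.1. Nested regularization

Let $m\ge1$ be an integer with
$$2mb\ge n+3m\log(80m).\tag{5}$$
For $0\le j\le m$ set
$$\eta=\frac1{40m},\quad J=\frac{\eta^2}{\rho^2},\quad\delta_j=(2j+6)\eta,\quad\alpha_j=\min\Big\{\frac L\eta,\ \frac{J^{m-j}\varepsilon}{2R}\Big\}.$$
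Condition (5) gives $J^m\ge80m\,2^n$. Hence $\rho\le\eta$, $\alpha_0=L/\eta$, $\alpha_m=\varepsilon/(2R)$ and $1\le\alpha_{j-1}/\alpha_j\le J$. Also $\delta_j\le1/5$.

> **Algorithm 1.** Output the point returned by $\mathrm{Reg}_m(0)$, where $\mathrm{Reg}_j(u)$ is defined as follows.
>
> **Step 1.** Query $u$ and call the answer $g_u$. If $g_u=0$, return $(u,0)$.
>
> **Step 2.** If $j=0$, query $w=u-g_u/\alpha_0$ and return $w$ with its answer $g$. Otherwise let $P$ be the ball with center $u$ and radius $2\|g_u\|/\alpha_j$.
>
> **Step 3.** Let $p$ be the centroid of $P$. Compute $(w,g)=\mathrm{Reg}_{j-1}(p)$ and $r=g+\alpha_j(w-u)$.
>
> **Step 4.** If $\|r\|\le\delta_j\|g\|$, return $(w,g)$. Otherwise replace $P$ by $\{y\in P:\langle r,y-p\rangle\le0\}$ and go to Step 3.

**Lemma 4.** *$\mathrm{Reg}_j(u)$ returns a point $w$ and an answer $g$ at $w$ with*
$$\|g+\alpha_j(w-u)\|\le\delta_j\|g\|.\tag{6}$$
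*For $j\ge1$ it calls $\mathrm{Reg}_{j-1}$ at most $Cd\log(\alpha_0/(\eta\alpha_j))$ times.*

**Proof.** We may assume that $g_u\ne0$. For $j=0$, (4) and (C₁) give
$$\|g-g_u\|\le2\eta\|g\|+3\eta\|g_u\|\le5\eta\|g\|+3\eta\|g-g_u\|.$$
Thus $\|g-g_u\|\le6\eta\|g\|$, which is (6).

Let $j\ge1$, and write $\alpha=\alpha_j$, $\alpha'=\alpha_{j-1}$. By Lemma 1 there is $\hat w$ with $A\hat w=\alpha(u-\hat w)$. The mapping $A+\alpha(I-u)$ is $\alpha$-strongly monotone and $2\alpha_0$-Lipschitzian, so
$$\alpha\|u-\hat w\|\le\|Au\|\le2\alpha_0\|u-\hat w\|.\tag{7}$$
Let $U$ be the ball with center $\hat p=\hat w+A\hat w/\alpha'$ and radius $\eta^2\|A\hat w\|/\alpha'$. Since $\|\hat p-u\|=(1-\alpha/\alpha')\|u-\hat w\|$, the initial ball $P$ contains $U$ by (4) and (7). The ratio of their radii is at most $8(\alpha_0/(\eta\alpha))^2$. By Lemma 2, it suffices to show that no cut removes a point of $U$.

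Suppose that $\|r\|>\delta_j\|g\|$. Put $r'=g+\alpha'(w-p)$, so that $\|r'\|\le\delta_{j-1}\|g\|$ by induction. We have
$$r=(Aw-A\hat w)+\alpha(w-\hat w)+(g-Aw),\qquad\alpha'(p-\hat p)=r-r'+(\alpha'-\alpha)(w-\hat w).$$
Monotonicity and (4) yield
$$\langle r,w-\hat w\rangle\ge\alpha\|w-\hat w\|^2-2\rho\|g\|\|w-\hat w\|\ge-\rho^2\|g\|^2/\alpha.$$
Because $\rho^2\alpha'/\alpha\le\eta^2$, it follows that
$$\alpha'\langle r,p-\hat p\rangle\ge\|r\|^2-\delta_{j-1}\|g\|\|r\|-\eta^2\|g\|^2\ge\Big(\frac{2\eta}{\delta_j}-\frac{\eta^2}{\delta_j^2}\Big)\|r\|^2\ge\eta\|r\|^2.\tag{8}$$
Monotonicity also gives $\|Aw-A\hat w\|\le\|r-(g-Aw)\|$. Hence
$$\|A\hat w\|\le\|g\|+\|r\|+2\|g-Aw\|\le2\|g\|+\|r\|\le\|r\|/\eta.$$
The radius of $U$ is therefore at most $\eta\|r\|/\alpha'$. By (8), $\langle r,y-p\rangle\le0$ for every $y\in U$. $\square$

**Theorem 1.** *Under (C₁)–(C₃) and (5), Algorithm 1 finds $w$ with $\|Aw\|\le\varepsilon$, and its number of queries is at most*
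$$(Cd)^m\big[(n-2(m-1)b)_++m\log2m\big]\,(n+\log2m)^{m-1}.$$

**Proof.** By (3) and (6), the output satisfies $\|Aw+\alpha_mw\|\le\|Aw\|/2$. Thus
$$0\le\alpha_m\langle Aw,w-z^*\rangle\le-\tfrac12\|Aw\|^2+\alpha_mR\|Aw\|,$$
and $\|Aw\|\le2\alpha_mR=\varepsilon$. The quantity $\log(\alpha_0/(\eta\alpha_j))$ is at most $n+2\log(80m)$ for all $j$. For $j=1$ it is at most $(n-2(m-1)b)_++Cm\log2m$. Multiplying the counts in Lemma 4 gives the bound. $\square$

### 3.2. Nested bisection

The second algorithm has only $d$ levels, however large $n/b$ is. Put $\rho_d=200^{-d}$ and assume that $\rho\le\rho_d$. For an answer $g$ at $w$, let $E=2\sqrt d\,\rho_d\|g\|$. By (4), $\|g-Aw\|_1\le E$. A *box* $Q$ is a product of compact intervals, and $|Q|$ is the length of its longest side.

> **Algorithm 2.** Run $\mathrm{Bis}([-2R,2R]^d)$. As soon as an answer has norm at most $\varepsilon/2$, stop and output its query point. For a box $Q$ with $k$ sides of positive length, $\mathrm{Bis}(Q)$ is defined as follows.
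>
> **Step 1.** If $k=0$, query the point of $Q$ and return it with its answer. Otherwise put $P=Q$.
>
> **Step 2.** Choose a longest side of $P$, with index $j$, length $s$ and midpoint $\sigma$. Put $P^+=\{y\in Q:\operatorname{dist}_\infty(y,P)\le s\}$ and compute $(w,g)=\mathrm{Bis}(\{y\in P^+:y_j=\sigma\})$.
>
> **Step 3.** Return $(w,g)$ if
> $$\max_{y\in Q}\langle g,w-y\rangle\le(21^k-1)E|Q|.\tag{9}$$
> Otherwise delete from $P$ the points with $\operatorname{sign}(g_j)(y_j-\sigma)>s/4$ and go to Step 2.

**Theorem 2.** *Under (C₁)–(C₃) with $\rho\le200^{-d}$, Algorithm 2 finds $w$ with $\|Aw\|\le\varepsilon$ in at most $(Cd(n+d))^d$ queries.*

**Proof.** Every returned pair satisfies (9), also when $k=0$. Consider a call with $k\ge1$, and fix $\hat w\in VI(A,Q)$. We first show that $\hat w$ stays in $P$.

Put $\lambda=21^{k-1}-1$. The inner box has sides of length at most $3s$, so its test (9) gives
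$$\langle g,w-y\rangle\le3\lambda Es+g_j(\sigma-y_j),\quad\forall y\in P^+.\tag{10}$$
If $\hat w\in P$, then $\|w-\hat w\|_\infty\le2s$. Since $\langle Aw,w-\hat w\rangle\ge0$, we get
$$\langle g,w-\hat w\rangle\ge-2Es.\tag{11}$$
Suppose that (9) fails at $y^0\in Q$. The point $y=\hat w+(s/|Q|)(y^0-\hat w)$ lies in $P^+$, and (11) gives $\langle g,w-y\rangle>(21\lambda+18)Es$. As $|\sigma-y_j|\le3s/2$, (10) implies $|g_j|>12(\lambda+1)E$. Now (10) at $y=\hat w$ and (11) yield
$$g_j(\hat w_j-\sigma)\le(3\lambda+2)Es<|g_j|s/4.$$
So Step 3 removes a quarter of $P$ and keeps $\hat w$.

Next, for every $y\in Q$,
$$\langle g,w-y\rangle\le\langle g,w-\hat w\rangle+\langle g-A\hat w,\hat w-y\rangle\le2\sqrt d\,s\|g\|+(E+2dLs)|Q|.$$
While the algorithm runs, $\|g\|>\varepsilon/2$. The right side is therefore at most $3E|Q|$ once $s\le\rho_d\min\{|Q|,\varepsilon/(2\sqrt dL)\}$, and then (9) holds. Every $k$ rounds multiply $|P|$ by at most $3/4$, and $|Q|\le4R$. Thus each call has at most $Cd(n+d)$ rounds, which gives the count.

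Finally, suppose that the outermost call returns. Taking $y=z^*-Rg/\|g\|$ in (9) gives $R\|g\|-4RE\le4R(21^d-1)E$. This means $\|g\|\le8\sqrt d\,(21/200)^d\|g\|<\|g\|$, which is impossible. So the algorithm stops at an answer of norm at most $\varepsilon/2$, and (4) applies. $\square$

### 3.3. The lower bound

We build a convex function with $m$ nested valleys. The slope in one valley is hidden by the error until the floor of the preceding, steeper valley has been located. Each floor is rough at many scales, so it must be located again after each informative move.

Fix $m\ge1$ and an even $K\ge40$. With $M$ from Lemma 3 and a small absolute constant $\theta_0\le1/4$, put
$$\theta=\frac{\theta_0}m,\quad\Gamma=\frac{2(m+1)}\theta,\quad\omega_k=\Gamma^{-k},\quad\ell_k=mKM\omega_k,\quad K_i=(m+1-i)K.$$
For $y\in\mathbb R^m$ let $\pi_iy=(0,\dots,0,y_{i+1},\dots,y_m)$. For each *level* $1\le i\le m$ and *scale* $1\le k\le K_i$, let $\Psi_{i,k}$ be the function of Lemma 3 with coefficients $\xi_{i,k,\nu}$. All coefficients are independent and uniform on $[-1,1]$. Define
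$$\psi_{i,k}(y)=\theta\omega_k\Psi_{i,k}\Big(\frac{\pi_iy}{\ell_k}\Big),\qquad s_{i,k}=y_i-\sum_{j=1}^k\psi_{i,j},\qquad t_i=y_i-\sum_{k=1}^{K_i}\chi\Big(\frac{s_{i,k-1}}{\omega_k}\Big)\psi_{i,k},$$
with $s_{i,0}=y_i$.

The *depth* $k_i(y)$ is the largest $k\in\{1,\dots,K_i\}$ with $|s_{i,k-1}(y)|<\omega_k$, or 0 if there is none. Since $\theta+1/\Gamma\le1/2$,
$$|s_{i,k}|<\omega_{k+1}\ \Longrightarrow\ |s_{i,k-1}|<\omega_k/2.\tag{12}$$
At a point of depth $k\ge1$ we therefore have
$$t_i=s_{i,k-1}-\chi(s_{i,k-1}/\omega_k)\,\psi_{i,k},\tag{13}$$
and the first and second derivatives of the two sides also agree there. At depth 0 the same is true of the identity $t_i=y_i$.

**Lemma 5.** *If $\theta_0$ is small enough, the following hold for all coefficients and all $y$. Here $k=k_i(y)$, and $e_i$ is the $i$th basis vector.*

1. *$\|\nabla s_{i,j}-e_i\|\le\theta$ for all $j$, $\ \|\nabla t_i-e_i\|\le1/(8m)$, and $|t_i|\,\|\nabla^2t_i\|\le1/(8m)$.*
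2. *If $k\ge1$, then $|t_i|\le2\omega_k$. If $k<K_i$, then $|t_i|\ge\omega_{k+1}$.*

**Proof.** We have $\|\nabla\psi_{i,j}\|\le\theta/(mK)$ and $\|\nabla^2\psi_{i,j}\|\le\theta/\omega_j$. Summing gives $\|\nabla s_{i,j}-e_i\|\le\theta$ and $\|\nabla^2s_{i,j}\|\le2\theta/\omega_j$. The remaining claims are immediate if $k=0$.

For $k\ge1$, (13) and $|\psi_{i,k}|\le\theta\omega_k$ give
$$|t_i|\le2\omega_k,\qquad\|\nabla t_i-e_i\|\le C\theta,\qquad\|\nabla^2t_i\|\le C\theta/\omega_k.$$
This proves the upper bounds for small $\theta_0$. Now let $1\le k<K_i$. If $|s_{i,k-1}|\le\omega_k/2$, then $|t_i|=|s_{i,k}|\ge\omega_{k+1}$. Otherwise $|t_i|\ge(1/2-\theta)\omega_k\ge\omega_{k+1}$. $\square$

Put $q=\rho\,\Gamma^{-K}/(8m)$, $D_i=q^{i-m}$ and $D=\operatorname{diag}(D_1,\dots,D_m)$. Writing $y=Dw$, define
$$f(w)=\frac12\sum_{i=1}^mt_i(y)^2,\qquad Aw=\nabla f(w)=\sum_{i=1}^mt_i(y)\,D\nabla t_i(y).$$
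The *visible depths* are
$$\bar k_1=k_1,\qquad\bar k_i=\min\{k_i,\ (\bar k_{i-1}-K)_+\}\quad(i\ge2).$$
Level $i$ is *open* at $y$ if $\bar k_i=k_i$. The oracle reports only the open levels:
$$g(w)=\sum_{i\text{ open}}t_i(y)\,D\nabla t_i(y).\tag{14}$$

**Lemma 6.** *Put $L_0=2D_1^2$ and $\varepsilon_0=\omega_K/4$. For all coefficients:*

1. *$\frac12I\preceq\nabla^2f\preceq L_0I$, and the zero of $A$ has norm at most 1;*
2. *(14) is a $\rho$-oracle for $A$;*
3. *$\|Aw\|\le\varepsilon_0$ implies $\bar k_m(y)=K$.*

**Proof.** By Lemma 5, the Hessian of $t_i^2/2$ in $y$ differs from $e_ie_i^T$ by at most $1/(2m)$ in norm. Since $1\le D_i\le D_1$, the bounds on $\nabla^2f$ follow.

The function $t_i$ depends only on $y_i,\dots,y_m$, so $\|D\nabla t_i-D_ie_i\|\le D_i/(8m)$. With $\tau=\max_iD_i|t_i|$, we obtain
$$\|Aw\|\ge\tau/2.\tag{15}$$
If $\|Aw\|\le\varepsilon_0$, then $|t_i|\le q^{m-i}\omega_K/2<\omega_{K_i}$. Lemma 5 forces $k_i=K_i$ for all $i$, so $\bar k_m=K$. By (12), also $|y_i|<\omega_1$, and hence $\|w\|\le\sqrt m/\Gamma\le1$. This proves the first and third claims.

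Suppose that level $i$ is not open, and let $j<i$ be the last open level before it. Then $k_i>\bar k_i=(k_j-(i-j)K)_+$. In particular, $k_i\ge1$ and $k_j<K_j$. Lemma 5 gives
$$|t_i|\le2\omega_{k_i}\le2\Gamma^{(i-j)K}\omega_{k_j+1}\le2\Gamma^{(i-j)K}|t_j|.$$
Hence $D_i|t_i|\le2(q\Gamma^K)^{i-j}\tau\le\rho\tau/(4m)$. The terms omitted in (14) have total norm at most $\rho\tau/2$, and (15) gives (3). $\square$

**Lemma 7.** *There is an absolute constant $K_0\ge40$ with the following property. Let $K\ge K_0$, and suppose that a method makes at most $N$ queries to (14) and outputs $w$ with $\|Aw\|\le\varepsilon_0$ with probability at least $1/2$. Then $N\ge(K/40)^m$.*

**Proof.** Since $\Gamma\ge8m^2$ and $M=Cm^2$, we can choose $K_0$ so that, for all $m$ and all $K\ge K_0$,
$$12m^{3/2}KM\le\Gamma^{K/2-1}.\tag{16}$$
We count the output as one more query, write queries in the coordinates $y=Dw$, and reveal the method's random seed at the start.

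*Step 1: revealing the coefficients.* For each level we keep a set $S_i$ of *marked* queries, initially empty. Each query $y$ is processed at the levels $i=1,\dots,m$ in turn. Let $p$ be the largest $k\ge1$ for which some $y'\in S_i$ satisfies
$$k_i(y')\ge k,\qquad\|\pi_i(y-y')\|_\infty\le\ell_k,$$
and let $p=0$ if there is none.

If $\bar k_i(y)\le p$, we do nothing. Otherwise we add $y$ to $S_i$. Then, successively for $k=1,\dots,k_i(y)$, we reveal every $\xi_{i,k,\nu}$ for which $\ell_k\operatorname{supp}\varphi_\nu$ meets the closed sup-norm ball of radius $\ell_k$ about $\pi_iy$.

Before this operation, the functions $\psi_{i,k}$ with $k\le p$ and their gradients are already known at $y$. By (12), they determine $\min\{k_i(y),p+1\}$. So the decision to mark $y$ uses only revealed information. If $y$ is not marked, that information determines $\bar k_i(y)$, whether the level is open, and, by (13), its contribution to (14). If $y$ is marked, these are known afterwards, and each decision to continue to the next scale uses only revealed values.

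It follows that all answers are functions of the revealed information. Conditionally on that information, the unrevealed coefficients remain independent and uniform. Moreover, if $\bar k_i(y)\ge1$, then after processing there is $y'\in S_i$ with
$$k_i(y')\ge\bar k_i(y),\qquad\|\pi_i(y-y')\|_\infty\le\ell_{\bar k_i(y)}.\tag{17}$$

*Step 2: a marked query gains little.* Suppose that $y$ is being marked, and let $k\ge p+2$ be a scale. Choose $\nu$ with $\varphi_\nu(\pi_iy/\ell_k)=1$. The coefficient $\xi_{i,k,\nu}$ has not been revealed. Otherwise, an earlier $y'\in S_i$ of depth at least $k$ would satisfy $\|\pi_i(y-y')\|_\infty\le2\ell_k\le\ell_{k-1}$, giving $p\ge k-1$.

This coefficient enters $s_{i,k}(y)$ with weight $\theta\omega_k/(m+1)$. Given that scale $k$ is reached, the probability of $|s_{i,k}(y)|<\omega_{k+1}$ is therefore at most $(m+1)/(\theta\Gamma)=1/2$. Conditionally on the history at the moment of marking,
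$$\mathbb P(k_i(y)\le p+2)\ge\tfrac12,\qquad\mathbb E(k_i(y)-p)\le3.$$
Call a marked query *good* if $k_i(y)\le p+2$, and let $G_i$ be the number of good queries in $S_i$. Define
$$V_i=\sum_{k\ge1}\ell_k^{-m}\operatorname{vol}\Big(\bigcup_{y\in S_i,\ k_i(y)\ge k}\big(\pi_iy+[0,\ell_k)^m\big)\Big).$$
Marking $y$ increases the term with index $k\le p$ by at most $\min\{1,m\ell_p/\ell_k\}$. These increments sum to at most $1+m/(\Gamma-1)\le2$. The other terms increase by at most $k_i(y)-p$ in total. Summing over the queries, we get at the end of the run
$$\mathbb EV_i\le5\,\mathbb E|S_i|\le10\,\mathbb EG_i.\tag{18}$$

*Step 3: each good query is paid for at the preceding level.* We claim that
$$V_{i-1}\ge\tfrac K4\,G_i,\qquad2\le i\le m.\tag{19}$$
Let $y\in S_i$ be good, with depth $k$. Then $\bar k_i(y)\ge p+1\ge\max\{1,k-1\}$, so $\bar k_{i-1}(y)\ge k+K-1$. By (17) there is $\hat y\in S_{i-1}$ with
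$$k_{i-1}(\hat y)\ge k+K-1,\qquad\|\pi_{i-1}(y-\hat y)\|_\infty\le\ell_{k+K-1}.$$
Assign to $y$ the $K/2$ cubes $\pi_{i-1}\hat y+[0,\ell_j)^m$ with $k+K/2\le j\le k+K-1$. They all occur in $V_{i-1}$.

Keep only the good queries whose depths have the more frequent parity. Let $y,y'$ be two of them, with depths $k\le k'$.

- If $k=k'$, the later one was marked with $p<k$, so $\|\pi_i(y-y')\|_\infty>\ell_k$.
- If $k'\ge k+2$, then $|s_{i,k}(y)|\ge\omega_{k+1}$, whereas $|s_{i,k}(y')|<\omega_{k+1}/2$ by (12). The function $s_{i,k}$ is 2-Lipschitzian and depends only on $\pi_{i-1}y$.

In both cases,
$$\|\pi_{i-1}(y-y')\|_\infty\ge\frac{\omega_{k+1}}{4\sqrt m}.$$
By (16), this is at least $3\ell_j$ for all $j\ge k+K/2$. If both queries have a cube of scale $j$, the corners of these cubes are thus at least $\ell_j$ apart in the sup-norm, and the cubes are disjoint. This proves (19).

*Step 4: conclusion.* If the method succeeds, Lemma 6 and (17) give $V_m\ge K$. Hence $\mathbb EG_m\ge K/20$ by (18). By (18) and (19), $\mathbb EG_{i-1}\ge(K/40)\,\mathbb EG_i$. Therefore $N+1\ge\mathbb EG_1\ge2(K/40)^m$, and the claim follows since $K\ge40$. $\square$

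**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\rho\in(0,1)$ and all integers $1\le m\le d$,*
$$N(d,n,b)\ge\left(\frac{c\,(n-2(m-1)b)}{m\log2m}\right)^m$$
*whenever the expression in parentheses is at least 1. The bound remains true if $A$ is known to be the gradient of a $C^\infty$ strongly convex function.*

**Proof.** Since $\log\Gamma\le C\log2m$, there is an absolute $C_1$ with
$$\log\frac{L_0}{\varepsilon_0}=3+K\log\Gamma+2(m-1)(b+K\log\Gamma+\log8m)\le2(m-1)b+C_1mK\log2m.$$
Let $K$ be the largest even integer for which the right side is at most $n$. For small $c$, the hypothesis ensures that $K\ge K_0$ and that $K/40$ is at least the expression in parentheses.

Add $\frac12\sum_{i>m}w_i^2$ to $f$, and report the added coordinates exactly. The mapping $w\mapsto(LR/L_0)A(w/R)$ and its rescaled oracle satisfy (C₁)–(C₃). Accuracy $\varepsilon$ for this mapping gives accuracy $2^{-n}L_0\le\varepsilon_0$ for $A$. A method that succeeds with probability at least $1/2$ on every instance also does so on the random one, and Lemma 7 applies. $\square$

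### 3.4. The exact order and the hierarchical problem

**Theorem 4.** *Assume (C₁)–(C₃), fix $d$, and let $n\to\infty$.*

1. *For fixed $\rho\in(0,200^{-d}]$, we have $N(d,n,b)=\Theta(n^d)$. The lower bound holds for every fixed $\rho\in(0,1)$.*
2. *For $b=an+O(1)$ with fixed $a>0$, we have $N(d,n,b)=\Theta(n^m)$, where $m=\min\{d,\lceil1/(2a)\rceil\}$.*

**Proof.** The first part follows from Theorem 2 and from Theorem 3 with $m=d$.

In the second part $2(m-1)a<1$, so Theorem 3 gives the lower bound. If $m=d$, Theorem 2 gives the upper bound for large $n$. Otherwise $2ma\ge1$, and we apply Theorem 1 with $m+1$ levels. Condition (5) holds for large $n$, and $(n-2mb)_+=O(1)$. The resulting bound is $O(n^m)$. $\square$

We now return to HVIP (2), with the hypotheses on $F$ used in [4]. The mapping $F$ is known, and only evaluations of $A$ are counted.

**Theorem 5.** *Assume (C₁)–(C₃). Fix $d,L,R$, a tolerance $\delta\in(0,1]$, and a hemicontinuous, generalized Lipschitzian, $\gamma$-strongly monotone $F$. Consider the task of finding $w$ with*
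$$\|Aw\|\le\varepsilon,\qquad\langle Fw,z-w\rangle\ge-\delta\|z-w\|,\quad\forall z\in VI(A,\mathbb R^d).\tag{20}$$
*As $\varepsilon\to0$, the optimal number of queries is $\Theta(n^d)$ for every fixed $\rho>0$ below a threshold depending on $d,R,\delta,F$. For $\rho=(\varepsilon/LR)^a$ with fixed $a>0$, it is $\Theta(n^{\min\{d,\lceil1/(2a)\rceil\}})$.*

**Proof.** The first requirement in (20) gives the lower bounds.

For the upper bounds, put $G=1+\max_{\|z\|\le R}\|Fz\|$ and $R'=R+(G+1)/\gamma$. By Lemma 1, $F$ is continuous. Convolution with a smooth probability density $\phi$ of small compact support gives a $\gamma$-strongly monotone $\tilde F$ with $\|\tilde F-F\|\le\delta/2$ on the ball of radius $R'$. Its derivative
$$\int\big(F(w-z)-Fw\big)\nabla\phi(z)^T\,dz$$
is bounded because $F$ is generalized Lipschitzian. So $\tilde F$ is Lipschitzian.

Let $B=A+\alpha\tilde F$. Strong monotonicity gives $\|w-z^*\|\le(G+\|Bw\|/\alpha)/\gamma$. Hence $\|Bw\|\le\alpha$ implies $\|w\|\le R'$. It also follows that
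$$\|Aw\|\le C_2(\alpha+\|Bw\|),\quad\forall w,\tag{21}$$
where $C_2$ depends only on $F,R,\delta$. Take $\alpha=\varepsilon/(2C_2)$ and $\varepsilon'=\alpha\delta/2$. Every $w$ with $\|Bw\|\le\varepsilon'$ satisfies (20). Indeed, (21) gives the first inequality, and for $z\in VI(A,\mathbb R^d)$ we have
$$\alpha\langle\tilde Fw,w-z\rangle\le\langle Bw,w-z\rangle\le\tfrac12\alpha\delta\|w-z\|.$$

By (21), the vector $g+\alpha\tilde Fw$ approximates $Bw$ with error at most $\rho'\max\{\|Bw\|,\varepsilon'/4\}$, where $\rho'=C_2(1+8/\delta)\rho$. In both regimes we may assume that $\rho'\le200^{-d}$. If this vector has norm at most $\varepsilon'/2$, then $\|Bw\|\le\varepsilon'$ and we stop. Otherwise $\|Bw\|>\varepsilon'/4$, and the vector is a valid answer of a $\rho'$-oracle for $B$.

We can therefore run Algorithm 1 or 2 on $B$. Its zero has norm at most $R'$, and it is $2L$-Lipschitzian for small $\varepsilon$. Its parameters are $n+O(1)$ and $b-O(1)$, so the upper bounds of Theorem 4 apply. $\square$

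## 4. Examples

Table 1 displays the second part of Theorem 4. The examples after it are further proved consequences.

**Table 1.** Optimal order for fixed $d\ge4$ and $\rho=(\varepsilon/LR)^a$.

| Precision | $a\ge\frac12$ | $\frac14\le a<\frac12$ | $\frac16\le a<\frac14$ | $\cdots$ | $0<a<\frac1{2d-2}$ |
|---|---|---|---|---|---|
| Queries | $n$ | $n^2$ | $n^3$ | $\cdots$ | $n^d$ |

**Example 2** (fixed precision). Fix any $\rho\in(0,1)$, and take $n=2db+(2/c)\,d\log2d$ with $c$ from Theorem 3. That theorem with $m=d$ gives $N(d,n,b)\ge2^d$. So no method, cutting-plane or otherwise, can make the gradient of every smooth strongly convex function small with a number of $\rho$-accurate gradients that is polynomial in $d$ and $n$.

**Example 3** (growing precision). Let the precision be a function $b(n)>0$. Then $N(d,n,b(n))$ is bounded by a polynomial in $d$ and $n$, for all $d$ and all large $n$, if and only if
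$$\liminf_{n\to\infty}b(n)/n>0.$$
If the lower limit is positive, Theorem 1 applies with a fixed $m$. If it is zero, Theorem 3 gives $N=\Omega(n^d)$ along a subsequence for every fixed $d$. This exceeds any given polynomial once $d$ is larger than its degree.

**Example 4** (random errors). Suppose that each answer is drawn independently and uniformly from the ball with center $Aw$ and radius $\rho\|Aw\|$, and require success with probability $2/3$. The orders in Theorem 4 are unchanged.

The upper bounds apply directly. For the lower bounds, take a method that uses $N\le n^d$ queries, and put $\rho'=\rho/(24dN)$. Given an answer $g$ of a $\rho'$-oracle, pass to the method a uniform point of the ball with center $g$ and radius $\rho\|g\|$. This ball and the true one both lie between the balls with center $Aw$ and radii $(\rho\pm2\rho')\|Aw\|$. The two distributions thus differ by at most $4d\rho'/\rho=1/(6N)$ in total variation. The simulated method succeeds with probability at least $1/2$. Theorem 3 now applies with $b+O(\log n)$ in place of $b$ and gives the same orders.

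## 5. Conclusions

For monotone Lipschitzian problems on $\mathbb R^d$, limited relative precision forces nested searches. One search resolves about $2b$ bits of conditioning, the costs of the searches multiply, and for small $\rho$ at most $d$ of them are needed. The same law governs the unconstrained hierarchical problem with a generalized Lipschitzian upper level at a fixed upper-level tolerance.

The results count evaluations rather than arithmetic operations. The lower bounds concern worst-case or random errors, and not a particular deterministic rounding rule. For fixed $\rho$ between $200^{-d}$ and 1 we have proved only the lower bound of order $n^d$, and for $d\ge2$ we do not know whether it is attained.

## References

1. Korpelevich, G.M. An extragradient method for finding saddle points and for other problems. *Ekonom. Mat. Metod.* **1976**, *12*, 747–756.
2. Popov, L.D. A modification of the Arrow–Hurwicz method for searching for saddle points. *Mat. Zametki* **1980**, *28*, 777–784.
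3. Hieu, D.V.; Moudafi, A. Regularization projection method for solving bilevel variational inequality problem. *Optim. Lett.* **2021**, *15*, 205–229.
4. Wang, Y.; Gao, Y.; Jiang, B. A regularized generalized Popov's method to solve the hierarchical variational inequality problem with generalized Lipschitzian mappings. *Symmetry* **2022**, *14*, 187.
5. Samadi, S.; Yousefian, F. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511.
6. Dvurechensky, P.; Marschner, M.; Shtern, S.; Staudigl, M. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.
7. Polyak, B.T. *Introduction to Optimization*; Optimization Software: New York, 1987.
8. Vasin, A.; Krivchenko, V.; Kovalev, D.; et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.
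9. Zhang, G.; Bao, X.; Lessard, L.; Grosse, R. A unified analysis of first-order methods for smooth games via integral quadratic constraints. arXiv:2009.11359.
10. Novoselov, K.; Dorn, Y.; Dvinskikh, D.; Gasnikov, A. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.
11. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
12. Nemirovski, A.; Onn, S.; Rothblum, U.G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **2010**, *35*, 52–78.
13. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, 1988.
14. Kerger, P.; Molinaro, M.; Jiang, H.; Basu, A. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In *Proceedings of ICML*, 2024.
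15. Singer, Y.; Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *Advances in Neural Information Processing Systems 28*, 2015.
16. Solodov, M.V.; Svaiter, B.F. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **1999**, *6*, 59–70.
17. Shellman, S.; Sikorski, K. A recursive algorithm for the infinity-norm fixed point problem. *J. Complexity* **2003**, *19*, 799–834.
18. Etessami, K.; Papadimitriou, C.; Rubinstein, A.; Yannakakis, M. Tarski's theorem, supermodular games, and the complexity of equilibria. In *Proceedings of ITCS*, 2020.
19. Facchinei, F.; Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*; Springer: New York, 2003.
20. Kato, T. Demicontinuity, hemicontinuity and monotonicity. *Bull. Amer. Math. Soc.* **1964**, *70*, 548–550.
21. Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **1960**, *10*, 1257–1261.
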